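\documentclass[conference]{IEEEtran}
\usepackage{times,cite,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\cbf}{\mathbf{c}}
\newcommand{\obf}{\mathbf{o}}
\newcommand{\pbf}{\mathbf{p}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\mst}{\operatorname{mst}}
\newcommand{\Tr}{\operatorname{Tr}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Approximability and the Price of Tight Coordination in Multi-Robot Task Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In heterogeneous multi-robot task allocation with tight coordination, a task starts only when a coalition with enough combined skill has gathered at its location, and the goal is to minimize the makespan. Exact, learned and diffusion-based solvers exist, but they give no guarantee on solution quality in polynomial time. We determine the approximability of this problem up to lower-order factors. For $R$ robots, we give a deterministic polynomial-time $O(R)$-approximation. When speeds differ by at most a constant factor, the ratio is $O(S\log 2k)$ for $S$ species and coalitions of at most $k$ robots, and $B\operatorname{polylog}(BR)$ for $B$ skills. None of these ratios depends on the number of tasks. We prove that the ratios $R^{1-\varepsilon}$, $S^{1-\varepsilon}$ and $B^{1-\varepsilon}$ are NP-hard to achieve, even on a line. We also show that requiring coalition members to meet increases the optimal makespan by a factor $\Theta(R)$ in the worst case. The factor can be $R^{1-o(1)}$ even when all speeds are equal and every task is instantaneous and needs only two robots.
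\end{abstract}

\section{Introduction}

Many tasks given to robot teams cannot be done by one robot alone. Carrying a beam, or observing a site with several sensors at once, requires robots with the right skills to be in the same place at the same time. A planner must then decide who works on each task, in which order, and who waits for whom.

A standard model is heterogeneous multi-robot task allocation (MRTA) with \emph{tight coordination}~\cite{fu,aswale,dai,lee}, which belongs to the class XD~[ST-MR-TA] of~\cite{korsah}. There are $R$ robots of $S$ species, with capabilities in $B$ skills, and $T$ tasks in the plane. Each task must be performed jointly by a coalition that meets its skill requirements. The objective is the time at which the last robot returns to its depot.

This problem and its variants have been approached with mathematical programming and search~\cite{fu,aswale,park}, with reinforcement learning~\cite{dai}, and as vehicle routing with synchronization~\cite{drexl}. Recently, Lee, Vielmetti, Wang and Panagou~\cite{lee} applied a training-free sampler, Discrete Model-Based Diffusion (Discrete MBD). They proved that it finds a minimizer of the encoded problem with probability tending to one. Their bound requires exponentially many samples, and they note that it loosens as the problem grows. This leaves a basic question: what can be guaranteed in polynomial time, and which of $R$, $S$, $B$ and $T$ governs the answer?

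Meanwhile, routing and coalition scheduling are each well understood in isolation. If any single robot can serve any task, routing from a common depot has constant-factor approximations, even with unequal speeds~\cite{fhk,gortz}. If there is no travel and coalitions are prescribed, the problem is dedicated multiprocessor task scheduling. There, greedy scheduling loses at most the coalition size, and the ratio $O(\sqrt R)$ is achievable~\cite{miranda,bampis}. Representing the edges of a graph by robots turns the hardness of coloring~\cite{fk,zuckerman} into a nearly matching lower bound of $R^{1/2-\varepsilon}$. We know of no stronger lower bound for the combined problem, and no approximation guarantee for it in general.

We show that the combined problem is much harder than either part, because losses from waiting multiply across spatial scales. We also show that, at comparable speeds, these losses are controlled by the diversity of the fleet. Our contributions are the following.
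\begin{itemize}
\item We give a polynomial-time algorithm with ratio $O(R)$. At comparable speeds, its ratio is nearly linear in $\min\{S,B\}$ (Theorem~\ref{thm:alg}). It is constant for boundedly many species and bounded coalitions, whatever the numbers of robots and tasks.
\item We prove that the exponents of $R$, $S$ and $B$ cannot be improved unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
\item We determine the worst-case price of tight coordination, and show that two-robot tasks at equal speeds already attain it up to a factor $R^{o(1)}$ (Theorem~\ref{thm:price}).
\end{itemize}

\section{Preliminaries}

We write $\succeq$ for entrywise comparison and $[\wbf]_b$ for entry $b$ of a vector $\wbf$. Logarithms are binary, except for $\ln$. For a finite set $Y$ of points, $\mst(Y)$ is the length of a minimum spanning tree.

\subsection{Heterogeneous MRTA}

We use the model of~\cite{lee}. Robot $r$ has capabilities $\cbf_r\in\mathbb Z_{\ge0}^B$, a depot $\obf_r$ in the plane and a speed $v_r>0$. Robots with the same capability vector form a \emph{species}. Task $j$ has a location $\pbf_j$, a duration $\delta_j\ge0$ and a nonzero requirement $\wbf_j\in\mathbb Z_{\ge0}^B$. A coalition $\Lcal$ is \emph{feasible} for $j$ if $\sum_{r\in\Lcal}\cbf_r\succeq\wbf_j$. The whole fleet is assumed feasible for every task.

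A \emph{plan} gives each task a feasible coalition $\Lcal_j$ and a start time $t_j$, and gives each robot an order for its tasks. Robots leave their depots no earlier than time $0$. If robot $r$ performs $j'$ directly after $j$, then
\begin{equation}\label{eq:route}
t_{j'}\ge t_j+\delta_j+\|\pbf_j-\pbf_{j'}\|/v_r .
\end{equation}
The \emph{makespan} is the time by which all robots are back at their depots, and $C^\star$ is its minimum. By the triangle inequality, detours and superfluous coalition members can be removed at no cost. Scaling all distances and durations by the same factor preserves ratios, so we need not confine locations to the unit square.

Let $\nu=\max_r v_r/\min_r v_r$. Let $k$ be the largest size of an inclusion-minimal feasible coalition, so that $k\le\min\{R,\max_j\|\wbf_j\|_1\}$. In the simplest variant of~\cite{lee}, called SS-BT, each robot has one skill and requirements are binary. Our lower bounds hold for SS-BT, and our algorithm handles the general model.

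\subsection{Loose Coordination}

In a \emph{loose plan}, each task again has a feasible coalition, but each member spends time $\delta_j$ at $\pbf_j$ whenever it likes. No robot waits, so the makespan is the largest travel-plus-service time of a robot. Let $A^\star\le C^\star$ be its minimum. We call $C^\star/A^\star$ the \emph{price of tight coordination}.

\begin{remark}
Durations in~\cite{lee} are positive. Our lower bounds with zero durations also hold for small enough positive ones. Adding durations cannot decrease $C^\star$, and it increases $A^\star$ by at most $\sum_j\delta_j$.
\end{remark}

\section{Share-Based Teaming}

The algorithm measures each task by the share of the fleet it needs. If a $1/q$ share suffices, then about $q$ interchangeable teams can serve such tasks in parallel. Each team travels as a unit, so its members never wait for each other.

\subsection{The Algorithm for a Common Depot}\label{sec:alg}

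Suppose first that all robots have the same speed and the same depot $\obf$. The Appendix removes these restrictions.

\emph{(a) Classify.} We define the capability $\sigma(q)\in\mathbb Z_{\ge0}^B$ of a $1/q$ share by one of two rules. If species $s$ has $R_s$ robots with capability $\cbf^{(s)}$, the \emph{species rule} is
\begin{equation}\label{eq:species}
\sigma(q)=\sum_s\lfloor R_s/q\rfloor\,\cbf^{(s)} .
\end{equation}
For the \emph{skill rule}, rank the robots separately for each skill $b$. Let $c^b_1\ge\dots\ge c^b_R$ be their capabilities in that skill, and put
\begin{equation}\label{eq:skill}
[\sigma(q)]_b=\sum_{1\le i\le R/q}c^b_{iq}.
\end{equation}
Under either rule, let $q_j$ be the largest power of two with $\sigma(q_j)\succeq\wbf_j$. Then $1\le q_j\le R$. Let $\Tcal_q=\{j:q_j=q\}$.

\emph{(b) Form teams.} For each $q$, find disjoint teams that each have combined capability at least $\sigma(q)$. The species rule gives $q$ teams directly. Under the skill rule, Lemma~\ref{lem:teams} finds $\Omega(q/\log 2B)$ teams.

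\emph{(c) Route.} Double a minimum spanning tree of $\Tcal_q\cup\{\obf\}$ and shortcut it to a tour. Divide the time needed for this tour, including service, into equal intervals, one per team. Each team performs the tasks that start in its interval and returns to $\obf$.

\begin{algorithm}[t]
\small
\caption{Share-Based Teaming}\label{alg:main}
\KwIn{an instance with one depot and one speed; rule~\eqref{eq:species} or~\eqref{eq:skill}}
\KwOut{a plan}
Compute $q_j$ for every task $j$\;
\For{each $q$ with $\Tcal_q\ne\emptyset$}{
Form disjoint teams of capability at least $\sigma(q)$\;
Split a tour of $\Tcal_q$ among the teams\;
Run the teams in parallel until all are back at $\obf$\;
}
\end{algorithm}

\textbf{Relation to earlier methods:}
Step (c) is the tour splitting of Frederickson, Hecht and Kim~\cite{fhk}. Measuring a job by its largest share of a resource is familiar from scheduling and fair allocation~\cite{gg,drf}. Using one spanning tree for each level of demand follows Goemans and Bertsimas~\cite{gb}. The additional point here is that $q_j$ can be fixed before any coalition is chosen. Every feasible coalition for $j$, including the unknown optimal one, uses an $\Omega(1/q_j)$ fraction of one of a few fixed sets of robots.

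\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:alg}
A deterministic polynomial-time algorithm returns, for every instance, a plan of makespan $O(\rho)\,A^\star$, where
\begin{equation*}
\begin{split}
\rho=\min\big\{R,\ \ &\nu S\log(2k),\\
&\nu B\log(2B)\log(2R)\log(2k)\big\}.
\end{split}
\end{equation*}
In particular, it is an $O(\rho)$-approximation, and the price of tight coordination is $O(\rho)$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:appendix}.
\end{proof}

\textbf{Effect of problem size:}
The number of tasks does not enter $\rho$. For bounded $\nu$, $S$ and $k$, neither does the number of robots. The first term of $\rho$ comes from a separate convoy procedure, which needs no assumption on speeds.

\begin{remark}
The plan can seed a sampling-based optimizer. In the priority encoding of~\cite{lee}, allow $T+1$ levels instead of $T$. Given a plan with positive durations, number its tasks $0,\dots,T-1$ by start time. For task $i$, give level $i$ to its coalition and level $T$ to all other robots. The decoder of~\cite{lee} then selects subsets of the same coalitions in the same order, so the makespan does not increase. Any search that evaluates this point and retains its best solution therefore inherits Theorem~\ref{thm:alg}.
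\end{remark}

\section{Limits of Tight Coordination}\label{sec:limits}

\begin{theorem}\label{thm:hard}
For every fixed $\varepsilon>0$, it is NP-hard to approximate $C^\star$ within a factor $R^{1-\varepsilon}$. This holds for SS-BT instances with $R=S=B$ and $k\le R^\varepsilon$, one depot, one speed, and tasks of equal duration on a line.
\end{theorem}

\begin{theorem}\label{thm:price}
For every large $R$, there are SS-BT instances with $R$ robots and one depot whose price of tight coordination is
\begin{itemize}
\item[(A)] $\Omega(R/\log R)$, with $\nu=1$, $S=B=R$, $k=O(\log R)$, and tasks of equal duration on a line;
\item[(B)] at least $R\exp(-O(\sqrt{\log R\log\log R}))$, with $\nu=1$, $S=B=R$, $k=2$, and zero durations;
\item[(C)] at least $(R-1)/3$, with $\nu=R-1$, $S=B=k=2$, and zero durations.
\end{itemize}
\end{theorem}

Both proofs are in Section~\ref{sec:appendix}.

\textbf{Consequences:}
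By Theorem~\ref{thm:hard}, no polynomial-time sampler guarantees the ratio $R^{1-\varepsilon}$ with constant probability unless $\mathrm{NP}=\mathrm{RP}$. Theorems~\ref{thm:alg} and~\ref{thm:price} show that the worst-case price is $\Theta(R)$. At equal speeds it is linear in $S$ and in $B$ up to logarithmic factors. By (C), the linear dependence on $\nu$ is necessary in any comparison with $A^\star$. Part (B) contrasts with scheduling without travel, where prescribed pairs cost a factor of at most two.

\textbf{Nested instances:}
All constructions except (C) have the following form. Each robot has unit speed and a skill of its own, so each task prescribes the robots that it \emph{uses}. The tasks are the leaves of a rooted tree with levels $0,\dots,h$, whose nodes we call \emph{clusters}. Every level-$i$ cluster $X$ contains $N_i$ tasks and has a set $U_X$ of $u_i$ robots. The root has all robots, and the set of a child is a subset of that of its parent. A leaf $X$ uses exactly $U_X$.

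We choose numbers $D_0,\dots,D_h$, each an integer multiple of the next. The layout will ensure that two tasks in different level-$i$ clusters that use a common robot start at least $D_i$ apart.

\textbf{Sessions:}
Fix a plan of makespan $C$. A \emph{level-$i$ window} is a time interval $[\ell D_i,(\ell+1)D_i)$ with integer $\ell\ge0$. A \emph{level-$i$ session} is the set of tasks of one level-$i$ cluster $X$ that start in one level-$i$ window, if this set is nonempty. Its \emph{crew} $V\subseteq U_X$ is the set of robots that these tasks use. Three facts follow directly.
\begin{itemize}
\item[(S1)] Different level-$i$ sessions in one window have disjoint crews.
\item[(S2)] There are at most $R(C/D_i+1)$ sessions at level $i$.
\item[(S3)] Each level-$(i+1)$ session lies in a unique level-$i$ session, its \emph{parent}, whose crew contains its own.
\end{itemize}
A crew cannot be exchanged within a window. Each cluster will have children with so many different robot sets that a crew cannot be tailored to more than a few of them. Some parallelism is then lost at every level.

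\section{Conclusions}

We showed that heterogeneous MRTA with tight coordination can be approximated within $O(R)$, and not within $R^{1-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$. At comparable speeds, the number of species or skills takes the place of $R$, up to logarithmic factors. The same parameters govern the price of tight coordination.

These are worst-case results. We have not optimized constants or tested the algorithm on benchmarks, and the instances for Theorem~\ref{thm:price} have very many tasks. Three questions remain open. First, we do not know whether the factor $\log 2k$ is needed, even for identical robots. Second, a good approximation may exist for few species with very different speeds, although Theorem~\ref{thm:price}(C) shows that $A^\star$ cannot certify it. Third, Theorem~\ref{thm:hard} uses coalitions of growing size, so the approximability of two-robot tasks is undetermined.

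\section{Appendix}\label{sec:appendix}

\subsection{The Upper Bound}

We begin with two lemmas. The first is a form of the spanning-tree bound in~\cite{gb}.

\begin{lemma}\label{lem:tree}
Consider closed routes through $\obf$ of total length $W$. If every point of a finite set $Y$ lies on at least $m>0$ of the routes, then $\mst(Y\cup\{\obf\})\le W/m$.
\end{lemma}
\begin{proof}
Take the union of the closed discs of radius $s$ centered at the points of $Y\cup\{\obf\}$. Let $n(s)$ count its components that do not contain $\obf$. By Kruskal's algorithm, $\mst(Y\cup\{\obf\})=2\int_0^\infty n(s)\,ds$. At least $m$ routes enter and leave each such component. So the distance to $Y\cup\{\obf\}$ takes the value $s$ at least $2m\,n(s)$ times along the routes. This distance is $1$-Lipschitz, and integrating over $s$ gives $2m\int_0^\infty n(s)\,ds\le W$.
\end{proof}

\begin{lemma}\label{lem:teams}
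For each rule there are a number $\lambda$ and a family $\Pcal$ of nonempty sets of robots, called pools, such that:
\begin{itemize}
\item[(A)] for each $q$ with $\Tcal_q\neq\emptyset$, at least $q/\lambda$ disjoint teams of capability at least $\sigma(q)$ can be found in deterministic polynomial time;
\item[(B)] every feasible coalition for task $j$ contains at least $|P|/(4q_j)$ robots of some pool $P$;
\item[(C)] the numbers $q_j$ take $O(|\Pcal|\log 2k)$ distinct values.
\end{itemize}
For the species rule, $\lambda=1$ and $|\Pcal|=S$. For the skill rule, $\lambda=O(\log 2B)$ and $|\Pcal|=O(B\log 2R)$.
\end{lemma}
\begin{proof}
\emph{Species rule.} The pools are the species, and (A) is immediate. Let $q=q_j$. Since $\sigma(2q)\not\succeq\wbf_j$, every feasible coalition has more than $\lfloor R_s/(2q)\rfloor$ robots of some species $s$, and hence more than $R_s/(2q)$. This gives (B). Apply this to a minimal feasible coalition inside one of the $q$ teams. Its number of robots of species $s$ is at least $1$ and at most $\min\{k,R_s/q\}$. Hence $R_s/(2k)<q\le R_s$, which gives (C).

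\emph{Skill rule.} For each skill and each $\ell=0,\dots,\lceil\log R\rceil$, the best $\min\{2^\ell,R\}$ robots form a pool. There are at least as many pools as powers of two up to $R$, which gives (C).

For (B), let $q=q_j$ and choose $b$ with $[\sigma(2q)]_b<[\wbf_j]_b$. Let $r_1<r_2<\cdots$ be the ranks in skill $b$ of a feasible coalition. If $r_i\ge 2qi$ for all $i$, its capability in that skill is at most $[\sigma(2q)]_b$, a contradiction. So $r_i<2qi$ for some $i$. Some pool of size less than $2r_i<4qi$ contains the first $r_i$ robots, and thus contains $i$ members of the coalition.

For (A), let $\lambda_0=8\ln(8B)$ and $\lambda=3\lambda_0$. If $q<\lambda_0$, use the whole fleet as one team. Otherwise, assign the robots independently and uniformly to $p=\lfloor q/\lambda_0\rfloor$ teams. For $1\le i\le R/q$, a team \emph{fails} at $(b,i)$ if it gets fewer than $i$ of the best $iq$ robots in skill $b$. It gets at least $i\lambda_0$ of them in expectation, so by the Chernoff bound it fails with probability at most $e^{-i\lambda_0/8}=(8B)^{-i}$. The expected total number of failures is therefore at most $p/7$.

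The method of conditional expectations finds an assignment with at most $p/7$ failures, since the conditional probabilities are binomial tails. At least $6p/7\ge q/\lambda$ teams then never fail. The $i$-th best robot of such a team has rank at most $iq$, in every skill and for every $i\le R/q$. Its capability is thus at least $\sigma(q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We construct a plan for each term of $\rho$ and return the best. Distances need only be computed up to a constant factor, so we ignore rounding.

\textbf{(Step 1: one depot and unit speed.)}
Fix an optimal loose plan with minimal coalitions $\Lcal_j$. Assign each task $j$ to a pool given by Lemma~\ref{lem:teams}(B) for $\Lcal_j$. Let $\Tcal_{q,P}$ be the tasks of $\Tcal_q$ assigned to $P$. The robots of $P$ spend total time at most $|P|A^\star$, so
\begin{equation}\label{eq:service}
\sum_q\sum_{j\in\Tcal_{q,P}}\frac{\delta_j}{q}
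\le\frac4{|P|}\sum_j\delta_j|\Lcal_j\cap P|\le4A^\star .
\end{equation}
Each task of $\Tcal_{q,P}$ lies on at least $\max\{1,|P|/(4q)\}$ of their routes. Lemma~\ref{lem:tree} gives $\mst(\Tcal_{q,P}\cup\{\obf\})\le A^\star\min\{|P|,4q\}$. Moreover, $\Tcal_{q,P}$ is empty unless $q\ge|P|/(4k)$. Summing over powers of two,
\begin{equation}\label{eq:travel}
\sum_q\frac{\mst(\Tcal_{q,P}\cup\{\obf\})}{q}\le(4\log k+12)A^\star .
\end{equation}

The trees for different pools share $\obf$. Hence the tour of $\Tcal_q$ in Algorithm~\ref{alg:main}, including service, takes time
\[
H_q\le2\sum_P\mst(\Tcal_{q,P}\cup\{\obf\})+\sum_{j\in\Tcal_q}\delta_j .
\]
A team reaches its first task in time $A^\star/2$ and starts its last task at most $\lambda H_q/q$ later. That task lasts at most $A^\star$, and the return takes at most $A^\star/2$. So class $q$ takes time at most $\lambda H_q/q+2A^\star$. By~\eqref{eq:service}, \eqref{eq:travel} and Lemma~\ref{lem:teams}(C), the makespan is $O(\lambda|\Pcal|\log 2k)A^\star$.

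\textbf{(Step 2: several depots and speeds.)}
Raise every speed to the largest one, and choose units so that this speed is $1$. This does not increase $A^\star$. A plan for the new speeds becomes valid for the true speeds when all times are multiplied by $\nu$.

We may assume that we know a number $\Lambda\in[A^\star,2A^\star]$. Indeed, let $\Lambda_0$ be the largest optimal makespan of a single task on its own, which is found by sorting the robots by travel time. Then $\Lambda_0\le A^\star\le C^\star\le T\Lambda_0$, and the case $\Lambda_0=0$ is trivial. We try $\Lambda=2^\ell\Lambda_0$ for $0\le\ell\le\lceil\log T\rceil$ and keep the best valid plan.

Tile the plane by half-open squares of side $\Lambda$. The \emph{fleet} of a square consists of the robots whose depots lie in the concentric half-open square of side $2\Lambda$. In an optimal loose plan, a robot stays within $\Lambda/2$ of its depot. So the tasks of a square are served by its fleet. If we move the depots of this fleet to the center of the square, the resulting subinstance has loose optimum at most $(1+2\sqrt2)\Lambda$. Its parameters $R,S,B,k$ are no larger than the original ones.

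Color the squares with four colors by the parities of their coordinates. Squares of one color have disjoint fleets. For each color in turn, the fleets move to their centers, run Algorithm~\ref{alg:main} in parallel, and return. Step~1 now gives the second and third terms of $\rho$.

\textbf{(Step 3: the bound $O(R)$.)}
Return to the original instance and round all speeds down to powers of two. This at most doubles $A^\star$. Obtain $\Lambda\in[A^\star,2A^\star]$ for the rounded instance as above, and fix an optimal loose plan for it.

Call $r$ \emph{eligible} for $j$ if $\|\obf_r-\pbf_j\|\le v_r\Lambda/2$. All members of the loose coalition $\Lcal_j$ are eligible. Let $v(j)$ be the largest $v$ such that the eligible robots of speed at least $v$ are feasible for $j$. By maximality, some eligible robot has speed exactly $v(j)$, and some member of $\Lcal_j$ has speed at most $v(j)$.

For each speed $v$, consider the tasks with $v(j)=v$ and the depots of the robots of speed $v$. Compute a shortest forest $F_v$ on these points that connects each task to one of the depots. This is a minimum spanning tree computation.

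To bound its length $|F_v|$, fix a minimum spanning tree of all depots. Let $G_v$ consist of its edges of length at most $v\Lambda$, together with the loose routes of the robots of speed at most $v$. A task with $v(j)=v$ lies on the route of such a robot $r\in\Lcal_j$. By eligibility, $\obf_r$ is within $v\Lambda$ of the depot of a robot of speed $v$. The tree path between these two depots has no edge longer than $v\Lambda$, so it lies in $G_v$. Doubling and shortcutting gives $|F_v|\le2|G_v|$.

Each route and each tree edge contributes a geometric series of sum at most $2\Lambda$ to $\sum_v|G_v|/v$. Therefore
\[
\sum_v|F_v|/v\le8R\Lambda .
\]
Walk around each tree of $F_v$, and cut the walk into pieces of length at most $v\Lambda$. There are at most $R$ trees in all, so $17R$ pieces suffice. Assign each task to one piece that contains it.

Serve the pieces one after another. For a piece of $F_v$, call up every robot of speed at least $v$ that is eligible for one of its tasks. These robots reach the start of the piece within time $3\Lambda/2$. They traverse it together in time $\Lambda$ plus service, and return within time $3\Lambda/2$. Since $\sum_j\delta_j\le R\Lambda$, the makespan is at most $69R\Lambda$.
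\end{proof}

\subsection{Lower Bounds on a Line}

Consider a nested instance with $2h\le R$ in which $R$ divides $N_{h-1}$. Its \emph{line layout} has unit durations, $D_h=1$, and $D_i=N_i/R$ for $i<h$. The tasks lie on a line in depth-first order, with the depot at the first task. If the ancestors of two consecutive tasks first differ at level $i$, the gap between them is $D_i$ for $i<h$ and $0$ for $i=h$.

The separation required in Section~\ref{sec:limits} follows from~\eqref{eq:route}: by distance for $i<h$, and by duration for $i=h$. A cluster or a run of consecutive siblings with $N$ tasks spans a length of at most $hN/R$, because the gaps of each level contribute at most $N/R$.

\begin{lemma}\label{lem:line}
Suppose that $\theta>0$ and an integer $\alpha\ge1$ satisfy the following for every level $i$.
\begin{itemize}
\item[(i)] If $X$ is a level-$i$ cluster and $W\subseteq U_X$ has $|W|\ge\theta u_i$, then at most $N_i/R^3$ tasks of $X$ use no robot of $W$.
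\item[(ii)] Among any $\alpha+1$ siblings at level $i$, two share at least $2\theta u_i$ robots.
\end{itemize}
Then the line layout has $C^\star\ge T/(4\alpha^h)$.
\end{lemma}
\begin{proof}
Fix a plan of makespan $C$. Call a level-$i$ session of $X$ \emph{full} if its crew misses fewer than $\theta u_i$ robots of $U_X$. All level-$h$ sessions are full. By (i) and (S2), the number of tasks in sessions that are not full is at most
\[
\sum_{i<h}R\Big(\frac C{D_i}+1\Big)\frac{N_i}{R^3}
\le\frac{hC}R+\frac{hT}{R^2}\le C+\frac T2 .
\]
If two siblings have full sessions in the same window, then by (S1) they share fewer than $2\theta u_i$ robots. By (ii), at most $\alpha$ children of a cluster have full sessions in one window.

A level-$h$ window lies in a single window of every level. So at most $\alpha^h$ of the tasks that start in it have full sessions at all levels. Start times lie in $[0,C-1]$, which meets at most $C$ level-$h$ windows. Hence $T\le C+T/2+\alpha^hC$.
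\end{proof}

We first give the simplest application.

\begin{proof}[Proof of Theorem~\ref{thm:price}(A)]
Let $u_0=R$ and $u_{i+1}=\lceil3u_i/4\rceil$. Let $h$ be the last index with $u_h\ge8\ln R$. Both $h$ and $u_h$ are $O(\log R)$. A level-$i$ cluster $X$ with $i<h$ has $R$ children for every $u_{i+1}$-subset of $U_X$. Use the line layout.

Take $\theta=1/3$ and $\alpha=1$. A random task of $X$ uses a uniformly random $u_h$-subset of $U_X$. This subset avoids $W$ with probability at most $(2/3)^{u_h}\le R^{-3}$, which gives (i). Two level-$i$ siblings share at least $2u_i-u_{i-1}\ge2u_i/3$ robots, which gives (ii). Hence $C^\star\ge T/4$.

By symmetry, each robot is used by $Tu_h/R$ tasks. In a loose plan it sweeps the line once and returns. So $A^\star\le(u_h+2h)T/R=O(T\log R/R)$.
\end{proof}

For Theorem~\ref{thm:hard} we use two published results.
\begin{itemize}
\item For every fixed $\gamma>0$, it is NP-hard to distinguish $n$-vertex graphs with chromatic number $\chi\le n^\gamma$ from those with independence number $\alpha\le n^\gamma$. This is due to Feige and Kilian~\cite{fk}, as derandomized by Zuckerman~\cite{zuckerman}.
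\item If $d\ge6$ is even and $Z$ is a sum of $m$ variables in $[0,1]$ that are $d$-wise independent, then~\cite{br}
\begin{equation}\label{eq:tail}
\Pr(|Z-\mathbb EZ|\ge z)\le(dm/z^2)^{d/2}.
\end{equation}
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix a large integer $h$ and a small $\gamma>0$. Let $G$ be a graph with $n$ vertices, chromatic number $\chi$ and independence number $\alpha$. We may assume that $n$ is large in terms of $h$. We may also assume that $n$ is a power of two: take an induced subgraph of two disjoint copies of $G$, and adjust $\gamma$.

\textbf{(Step 1: construction.)}
Let $\mathbb F$ be the field with $n^2$ elements. For each vertex $a$, choose $E_a\subseteq\mathbb F$ of size $n$, such that $E_a$ and $E_{a'}$ share one element if $a$ and $a'$ are adjacent and are disjoint for other distinct $a,a'$. To do so, give each edge its own element and pad each set with private elements.

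Put $R=n^{h+20}$, $u_i=R/n^i$ and $d=8(h+20)$. Consider a cluster $X$ at level $i<h$. Let $Q$ be the smallest power of $n^2$ with $Q^2\ge u_i$. Let $\mathbb K\supseteq\mathbb F$ be the field with $Q$ elements, and let $\Tr:\mathbb K\to\mathbb F$ be the trace. Identify $U_X$ with $I\times\mathbb K$, where $I\subseteq\mathbb K$ has size $u_i/Q$. Note that $Q\ge n^{10}$ and $|I|\ge n^8$.

For a monic polynomial $g$ of degree $d$ over $\mathbb K$, let $\hat g(x)=g(x)$ if $g(x)\ne0$, and $\hat g(x)=1$ otherwise. For every such $g$ and every vertex $a$, the cluster $X$ has a child with robot set
\[
U_{g,a}=\{(x,y)\in I\times\mathbb K:\Tr(\hat g(x)y)\in E_a\}.
\]
For each $x$, the map $y\mapsto\Tr(\hat g(x)y)$ takes all values equally often. Hence $|U_{g,a}|=u_i/n=u_{i+1}$.

Order the children so that the $n$ children with the same $g$ form a consecutive \emph{group}. The number $N_{h-1}$ is a power of two larger than $R$, so we can use the line layout. Since $T\le R^{(d+1)h}$, the construction takes polynomial time.

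\textbf{(Step 2: few colors give a short plan.)}
Let $M_i$ be the time needed for the robots of any level-$i$ cluster to perform all its tasks, starting and ending at its left end. Then $M_h=1$. At level $i<h$, the robots move from group to group and finally return, which takes time at most $2hN_i/R$.

Within a group, they process the $\chi$ color classes of $G$ in turn. Children in one color class have disjoint robot sets, so they are served in parallel. Including travel from and to the left end of the group, a color class takes time at most $M_{i+1}+2hnN_{i+1}/R$. There are $N_i/(nN_{i+1})$ groups, so
\[
\frac{M_i}{N_i}\le\frac\chi n\cdot\frac{M_{i+1}}{N_{i+1}}+\frac{2h(\chi+1)}R .
\]
Since $1\le\chi\le n$ and $n^{-h}=n^{20}/R$, it follows that
\begin{equation}\label{eq:yes}
C^\star\le M_0\le2T(\chi/n)^h .
\end{equation}

\textbf{(Step 3: small independent sets force a long plan.)}
We verify the hypotheses of Lemma~\ref{lem:line} with $\theta=1/(4n)$.

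For (ii), consider $\alpha+1$ children of a level-$i$ cluster. If they lie in one group, two of them belong to adjacent vertices, and these share $u_i/n^2=u_{i+1}/n$ robots.

Otherwise two of them have polynomials $g\ne g'$. Both are monic of degree $d$, so $g'$ and all $g-cg'$ with $c\in\mathbb F$ are nonzero polynomials. Thus $g(x)$ and $g'(x)$ are linearly independent over $\mathbb F$ for all but $d(n^2+1)\le|I|/2$ values of $x$. For each such $x$, the map
\[
y\mapsto\big(\Tr(g(x)y),\Tr(g'(x)y)\big)
\]
takes all values in $\mathbb F^2$ equally often. The two children therefore share at least $u_i/(2n^2)=2\theta u_{i+1}$ robots.

For (i), let $X$ be a cluster that is not a leaf, and let $W$ have density $\mu\ge n^{-2}$ in $U_X$. Fix $a$ and choose $g$ uniformly at random. For $x\in I$, put
\[
Z_x=|W\cap U_{g,a}\cap(\{x\}\times\mathbb K)|/Q,\qquad Z=\sum_{x\in I}Z_x .
\]
Each $Z_x\in[0,1]$ depends only on $g(x)$, so these variables are $d$-wise independent. A point $(x,y)$ with $y\neq0$ lies in $U_{g,a}$ with probability at least $1/n-1/Q$. Hence
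\[
\mathbb EZ\ge|I|\Big(\mu-\frac1Q\Big)\Big(\frac1n-\frac1Q\Big)\ge\frac{3\mu|I|}{4n}.
\]
The density of $W$ in the child is $nZ/|I|$. If it is below $\mu/2$, then $|Z-\mathbb EZ|\ge|I|/(4n^3)$. By~\eqref{eq:tail}, this has probability at most
\[
(16dn^6/|I|)^{d/2}\le n^{-d/2}=R^{-4}.
\]
Now start with a set $W$ of density at least $\theta$, and descend through uniformly random children to a task. We have $\theta2^{-h}\ge n^{-2}$. So, except with probability $hR^{-4}\le R^{-3}$, every step retains at least half the density, and the task uses a robot of $W$. This proves (i). Lemma~\ref{lem:line} gives
\begin{equation}\label{eq:no}
C^\star\ge T/(4\alpha^h).
\end{equation}

The bound~\eqref{eq:no} for $\alpha\le n^\gamma$ exceeds the bound~\eqref{eq:yes} for $\chi\le n^\gamma$ by a factor $n^{(1-2\gamma)h}/8$. For large $h$ and small $\gamma$, this factor is larger than $R^{1-\varepsilon}$, and $k=n^{20}\le R^\varepsilon$.
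\end{proof}

\subsection{Lower Bounds for Two-Robot Tasks}

When tasks use only two robots, an incomplete crew can still do useful work, so Lemma~\ref{lem:line} does not apply. We instead shrink the robot sets slowly and track a convex function of the crew sizes.

\begin{proof}[Proof of Theorem~\ref{thm:price}(B)]
Put
\[
L=\ln R,\qquad m=\big\lceil e^{\sqrt{L\ln L}}\big\rceil,\qquad \eta=\frac{\ln L}{\ln m}.
\]
Then $0<\eta\le1$, $m^{-\eta}=1/L$ and $R^\eta\le m$.

\textbf{(Step 1: construction.)}
Let $u_0=R$ and $u_{i+1}=u_i-\lceil u_i/m\rceil$, stopping at $u_h=2$. Put $\varepsilon_i=1-u_{i+1}/u_i$. Then $1/m\le\varepsilon_i\le1/3$, and $\varepsilon_i\le2/m$ whenever $u_i\ge m$. Also $\sum_i\varepsilon_i\le\sum_i\ln(u_i/u_{i+1})\le L$, so $h\le mL$.

Let $s=R!$. A level-$i$ cluster $X$ with $i<h$ has $s^2$ children, among which all $u_{i+1}$-subsets of $U_X$ occur equally often. Put
\begin{equation}\label{eq:D}
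D_i=\frac R{u_is^{2i}}=\frac{RN_i}{u_iT}.
\end{equation}
Then $D_0=1$, and $D_i/D_{i+1}$ is an integer that is at least $2s$.

Each level-$i$ cluster occupies a square of side $D_i$. The squares of its children lie inside it, on an $s\times s$ grid of spacing $2D_{i+1}$ that starts at its lower left corner. Distinct level-$i$ squares are thus at least $D_i$ apart. Tasks lie at the lower left corners of the leaf squares, and the depot at that of the root.

In a loose plan, robot $r$ tours the corners of the children of every cluster whose robot set contains $r$. At level $i$, there are $s^{2i}u_i/R$ such clusters, and each tour has length at most $4s^2D_{i+1}$. The level contributes at most $4u_i/u_{i+1}\le6$. Hence
\begin{equation}\label{eq:loose}
A^\star\le6mL .
\end{equation}

\textbf{(Step 2: few children suit a given crew.)}
Fix a plan of makespan $C$. We will show that $C=\Omega(R/m^3)$, so we may assume $C\le R$. Call a session \emph{large} if its crew $V$ has at least $m^2$ robots, and \emph{small} otherwise. All level-$h$ sessions are small.

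For a large level-$i$ session of $X$, call a child $X'$ of $X$ \emph{favorable} if
\[
|V\cap U_{X'}|>\beta_i|V|,\qquad \beta_i:=1-\varepsilon_i+\varepsilon_i/L .
\]
The number of robots of $V$ that a random child omits is hypergeometric, with mean $\varepsilon_i|V|\ge m$. By the Chernoff bound for sampling without replacement~\cite{hoeffding}, at most a fraction $e^{-m/(2L^2)}$ of the children are favorable.

Call a task \emph{lucky} if it lies in a large session and in a child that is favorable for that session. By (S2) and~\eqref{eq:D}, there are at most $2R^2T/N_i$ sessions at level $i$. So the number of lucky tasks is at most
\[
2hR^2T\,e^{-m/(2L^2)}\le T/2
\]
for large $R$, since $m$ grows faster than every power of $L$.

\textbf{(Step 3: a nearly nonincreasing weight.)}
Call all level-$0$ sessions \emph{regular}. Any other session is regular if its parent is large and regular and its cluster is not favorable for that parent. Every task that is not lucky lies in a small regular session, namely its first small one.

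Give a level-$i$ session with crew $V$ the weight
\[
D_i\,(|V|/u_i)^{1+\eta}.
\]
The level-$0$ sessions have total weight at most $C+1$.

Consider a large regular level-$i$ session with crew $V$, and one of the $D_i/D_{i+1}$ level-$(i+1)$ windows inside its window. By (S1) and (S3), its regular children in that window have disjoint crews inside $V$. Their relative sizes $x_1,x_2,\dots$ sum to at most $1$, and each is at most $\beta_i$. Since $\beta_i\ge1/2$, convexity gives
\[
\sum_\ell x_\ell^{1+\eta}\le\beta_i^{1+\eta}+(1-\beta_i)^{1+\eta}
\le\beta_i^{1+\eta}+\varepsilon_i^{1+\eta}.
\]
Summing over the windows, the regular children have total weight at most that of the parent times
\[
\frac{\beta_i^{1+\eta}+\varepsilon_i^{1+\eta}}{(1-\varepsilon_i)^{1+\eta}}
\le1+O(\varepsilon_i/L).
\]
Here we used $\varepsilon_i^\eta\le(2/m)^\eta\le2/L$, which holds because $u_i\ge m^2$.

Starting from level $0$, repeatedly replace the large regular sessions by their regular children. Since $\sum_i\varepsilon_i\le L$, the total weight grows by at most a constant factor. So the small regular sessions have total weight $O(C+1)$.

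\textbf{(Step 4: counting tasks.)}
All pairs in $U_X$ are used by equally many tasks of $X$. A level-$i$ session with crew $V$ therefore has at most $N_i(|V|/u_i)^2$ tasks. By~\eqref{eq:D}, this number is its weight times
\[
(T/R)\,|V|^{1-\eta}u_i^{\eta},
\]
and this factor is at most $Tm^3/R$ for a small session. Steps~2 and~3 now give $T/2\le O(C+1)\,Tm^3/R$, so $C=\Omega(R/m^3)$. With~\eqref{eq:loose}, the price is $\Omega(R/(m^4L))$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(C)]
Let $n=R-1$. Take $n$ robots of speed $1$ with one skill, and one robot of speed $n$ with a second skill. Draw $n$ segments of length $1/2$ from the depot in different directions. Place $\ell$ equally spaced tasks on each segment, all requiring both skills. In a loose plan, each slow robot covers one segment and the fast robot covers all of them. So $A^\star\le1$.

Suppose that for every $\ell$ there is a plan of makespan at most $n/3$. By the Arzel\`a--Ascoli theorem, the trajectories converge uniformly on $[0,n/3]$ along a subsequence. Let $\xi$ be the limit for the fast robot, and let $\xi_1,\dots,\xi_n$ be the $1$-Lipschitz limits for the slow robots. Every point of the segments is a limit of task locations. It therefore equals $\xi(t)=\xi_r(t)$ for some $t$ and $r$.

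Let $J_r$ be the set of times at which $r$ is the smallest index with $\xi(t)=\xi_r(t)$. These are disjoint Borel sets, and the images $\xi_r(J_r)$ cover the segments. The total length of the images is at most $\sum_r|J_r|\le n/3$, while the segments have length $n/2$. This is a contradiction, so $C^\star>n/3$ for some $\ell$.
\end{proof}

\section*{Acknowledgment of Earlier Ideas}
Widely separated time scales were used to limit parallelism in shop scheduling by Feige and Scheideler~\cite{fs}. Mastrolilli and Svensson~\cite{ms} combined them with the hardness of coloring. Those constructions rely on a prescribed order of operations. In Section~\ref{sec:limits} the order of tasks is free, and the separation comes from travel.

\end{document}
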